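# Inventory Balancing with Online Learning at a Bounded Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform allocates limited resources to an adversarial sequence of customers while learning how they respond to its actions. Cheung, Ma, Simchi-Levi and Wang guarantee a fraction of at most $1-1/e$ of the offline benchmark $\mathsf{OPT}$, less a learning loss of order $\sqrt{\mathsf{OPT}}$. We improve both parts of this guarantee. If each customer can reach at most $d$ of the $n$ resources, which always holds with $d=n$, the fraction can be raised by $\Omega(1/d)$ in their general model. This surplus pays for all but a bounded amount of learning: the loss relative to $(1-1/e)\mathsf{OPT}$ is bounded independently of the horizon, the capacities and the unknown probabilities. For online matching with $K$ unknown probabilities per resource, the loss is $O(n^2K\log 2n)$, and we prove a lower bound of $\Omega(n^2K)$ for $K\ge2$. Up to horizons almost exponential in $d$, the minimax loss is $\Theta(ndK)$.

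## 1. Introduction

A platform that sells from fixed inventories, or displays advertisements under budgets, faces two kinds of uncertainty. It does not know which customers will come, so it must hold resources back. It does not know how customers respond to its offers, so it must experiment.

Cheung, Ma, Simchi-Levi and Wang (2022), henceforth CMSW, handle both with an algorithm called Inventory Balancing with Online Learning (IBOL). IBOL discounts the reward of each resource as it is used up and passes the discounted rewards to a multi-armed bandit (MAB) oracle. For capacities $b_i$ and any $\epsilon\in[0,1]$, their main result (Theorem 1) is

$$
\mathbb E[\mathsf{ALG}]\ge \min_i f(b_i,\epsilon)\,(\mathsf{OPT}-\mathrm{Reg}_\epsilon),\qquad f(b,\epsilon)=\frac{1-e^{-(1+\epsilon)}}{(b+1+\epsilon)(1-e^{-(1+\epsilon)/b})}, \tag{1}
$$

where $\mathrm{Reg}_\epsilon$ is a relaxed regret of the oracle. For online matching with large capacities and $nK$ unknown probabilities, this gives

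$$
\mathbb E[\mathsf{ALG}]\ge(1-1/e)\,\mathsf{OPT}-\tilde O\big(\sqrt{nK\,\mathsf{OPT}}\big). \tag{2}
$$

They also give instances with an additive loss of $\Omega(\sqrt{K\,\mathsf{OPT}})$. In those instances, however, the number of resources grows with the capacities. This leaves a question open: *with a fixed set of resources, must the cost of learning grow with the volume of sales?*

### 1.1. Description of Model and Contributions

We use the model of CMSW, in which contexts are adversarial and each action consumes a random set of resources according to an unknown distribution. The answer to the question is no.

**A larger factor for every MAB oracle.** Theorem 1 extends (1) with a parameter $\pi$, the probability of slightly favoring a random resource. At $\pi=0$ its factor is already at least that of (1). For $\pi>0$ the factor gains $\Omega(\pi/d)$, and regret in the perturbed periods is weighted more heavily. Consequently, for fixed $n$, every oracle with regret $o(\mathsf{OPT})$ yields an asymptotic ratio strictly above $1-1/e$.

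**The optimal order of the gain.** For oracles that supply estimates, as upper confidence bound (UCB) oracles do, Theorem 2 gains $\Omega(1/d)$ and multiplies the estimation errors by only $1.1$. Actions may consume any number of resources.

**A bounded loss from learning.** Theorem 3 provides an oracle whose additive loss is bounded independently of the horizon, in the general model. For online matching it replaces (2) by

$$
\mathbb E[\mathsf{ALG}]\ge\Big(1-\frac1e+\frac1{800d}\Big)\mathsf{OPT}-O(n^2K\log 2d),
$$

for all capacities. The algorithm knows neither the horizon nor $\mathsf{OPT}$.

**A matching lower bound.** Theorem 4 shows that the gain in the factor is at most $2/d$. It also raises the lower bound on the learning term from $\sqrt{K\,\mathsf{OPT}}$ to $\sqrt{nK\,\mathsf{OPT}}$. With Theorem 3, it determines the minimax loss (Corollary 2).

### 1.2. Roadmap

Section 2 states the model and two applications. Section 3 gives the algorithms and Section 4 their guarantees. Section 5 constructs the oracle and discusses tightness. The proofs are in Appendices A–D.

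### 1.3. Literature Review

**1.3.1. Competitive analysis.** The ratio $1-1/e$ and the triangular hard instance come from Karp et al. (1990) and Mehta et al. (2007). Golrezaei et al. (2014) and Ma and Simchi-Levi (2020) allow random consumption. The constant $1-(1+1/b)^{-b}$ is due to Kalyanasundaram and Pruhs (2000), and our potential is the geometric one of Buchbinder et al. (2007) with the $\epsilon$-perturbation of CMSW.

The closest precedent for our gain is also in Buchbinder et al. (2007). They obtain $1-(1-1/d)^d$ for deterministic allocation when each item interests at most $d$ buyers, all at a common price. Azar et al. (2017) prove this optimal. We borrow the idea of sharing an arrival among tied resources. In our model the probabilities are arbitrary and unknown, so exact ties need not occur, and an action may use many resources.

Naor and Wajc (2018) beat $1-1/e$ with general bids, but they also require a lower bound on the demand for each resource. Better constants for unit-capacity matching with known probabilities are a separate subject (Mehta and Panigrahi 2012, Udwani 2026), which we do not address. Our accounting is done resource by resource, as in Huang and Zhang (2020) and Goyal and Udwani (2023).

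**1.3.2. Online learning.** To our knowledge, (1) and (2) are the best earlier guarantees for this model under adversarial arrivals. Zhang et al. (2024) build on the same reduction.

It is known that conceding a little in the approximation factor can make regret small or bounded. See the LazyUCB oracle of CMSW, Merlis and Mannor (2021), and Corollary 4.6 of arXiv:2612.26992. Our contribution is to find a surplus above $1-1/e$ that can be conceded. Our confidence bonus adapts the MOSS bonus of Audibert and Bubeck (2009). Our lower bound follows CMSW in combining the triangular instance with the hidden-arm argument of Auer et al. (2002).

## 2. Model Formulation

There are $n$ resources. Resource $i$ has $b_i\in\mathbb N$ units, each worth $r_i\in(0,1]$, and $b_{\min}=\min_i b_i$. The context set $\mathcal X$ and action set $\mathcal A$ are finite. We write $[v]_+=\max\{v,0\}$ and use $\wedge$ for the coordinatewise minimum. Logarithms are natural, and $O,\Omega,\Theta$ hide only absolute constants.

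**Dynamics.** In period $t\in[T]$ the platform sees a context $x^t$ and plays an action $a^t$. It then observes $y^t\in\{0,1\}^n$, drawn afresh from a distribution $\rho_{x^t,a^t}$. If $y^t_i=1$ and resource $i$ is in stock, one unit is consumed and $r_i$ is earned. Let $N_i^t$ be the number of units consumed by the end of period $t$. The total reward is $\mathsf{ALG}=\sum_i r_iN_i^T$.

**Model Uncertainty.** An adversary fixes $T$ and the contexts in advance, and the distributions are unknown. Let $p_{x,a}\in[0,1]^n$ be the mean of $\rho_{x,a}$, and write $p_a^t=p_{x^t,a}$.

**Degree and Width.** For each context $x$ the platform knows a set $D(x)$ of at most $d\le n$ resources that contains the support of every $p_{x,a}$. It also knows a bound $m$ on the number of nonzero entries of any $p_{x,a}$. This is no restriction, since $d=m=n$ is always valid.

### 2.1. Application 1: Internet Advertising

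A context $x\in\{0,1\}^n$ marks at most $d$ compatible advertisers. Action $(i,k)\in[n]\times[K]$ consumes resource $i$ with probability $x_iq_{i,k}$ and consumes nothing else. The $nK$ numbers $q_{i,k}$ are unknown.

### 2.2. Application 2: Personalized Product Recommendation

A context is one of $K$ customer segments. For segment $x$, action $i\in[n]$ consumes resource $i$ with unknown probability $q_{x,i}$ and consumes nothing else. Here $d=n$.

## 3. Online Allocation Algorithms

Fix $\epsilon\in[0,1]$ and set

$$
\eta=1+\epsilon,\qquad \kappa=\frac1{e^\eta-1},\qquad\lambda=\frac\kappa6<0.1,\qquad\delta=\frac{\lambda}{2d}.
$$

**Definition of the Potential Function.** Define

$$
\psi_b(k)=\frac{(1+\eta/b)^k-1}{(1+\eta/b)^b-1},\qquad r_i^t=r_i\big(1-\psi_{b_i}(N_i^{t-1})\big),\qquad \alpha(b,\epsilon)=\frac{1-(1+\eta/b)^{-b}}{\eta}.
$$

We call $r^t$ the vector of discounted rewards and write $\bar r=r^{T+1}$ for its final value.

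**Why Randomization Helps.** Always maximizing $\langle r^t,p_a^t\rangle$ can give ratio $1-1/e$ with only two resources. Let $\epsilon=0$ and let both rewards be 1. Resource 1 has capacity $b$ and resource 2 is plentiful. Each of the first $b$ customers would take resource 1 surely, or resource 2 with probability just below $r^t_1$. The next $b$ customers want only resource 1. The rule earns $b$, while $\mathsf{OPT}/b\to e/(e-1)$.

The adversary succeeds by keeping an alternative almost tied with the chosen action. Both algorithms below give such alternatives a share of the traffic.

**Algorithm 1 (IBOL with promotion).** The inputs are $\pi\in[0,1/(4m)]$ and an MAB oracle, meaning any rule that selects an action from the history, the context and a reward vector. Set $\theta=\pi/d$. In period $t$:

1. Promote at most one resource of $D(x^t)$, choosing each with probability $\theta$.
2. If $i$ is promoted, set $\tilde r^t_i=r^t_i$ and $\tilde r^t_j=(1-\delta)r^t_j$ for $j\ne i$. If none is promoted, set $\tilde r^t=r^t$.
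3. Play the action that the oracle selects for $x^t$ and $\tilde r^t$.

**Algorithm 2 (IBOL with sharing).** The input is an estimation oracle. Set $\theta=1/(2d)$. In period $t$:

1. Obtain from the oracle nonnegative estimates $\hat p_a^t$, $a\in\mathcal A$, supported on $D(x^t)$. Compute
$$\hat R^t(a)=\langle r^t,\hat p^t_a\rangle,\qquad \hat R^t_*=\max_a\hat R^t(a),\qquad \mathcal N^t=\{a:\hat R^t(a)\ge(1-\delta)\hat R^t_*\}.$$
2. The oracle may declare the period a *probe* and choose the action itself.
3. Otherwise the period is *ordinary*. For each $i\in D(x^t)$, put probability $\theta$ on an action of $\mathcal N^t$ that maximizes $\hat p^t_{a,i}$. Put the remaining probability on a maximizer of $\hat R^t$. Draw $a^t$ from this distribution.

## 4. Analysis of the Algorithms

**LP Upper Bound.** Our benchmark is

$$
\mathsf{OPT}=\max\Big\{\sum_i r_i\min\Big\{b_i,\sum_{t,a}s_{a,t}p^t_{a,i}\Big\}:\ s\ge0,\ \sum_a s_{a,t}=1\ \text{for all }t\Big\}.
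$$

Taking $s_{a,t}=\Pr(a^t=a)$ and applying Jensen's inequality shows that $\mathbb E[\mathsf{ALG}]\le\mathsf{OPT}$ for every algorithm. The LP of CMSW imposes the capacities as constraints, so its value is at most $\mathsf{OPT}$. The two values agree on our lower-bound instances.

Fix any optimal $s$, and choose $c_i\in[0,1]$ so that $w_i^t=c_i\sum_as_{a,t}p^t_{a,i}$ satisfies

$$
W_i:=\sum_tw_i^t\le b_i,\qquad \sum_ir_iW_i=\mathsf{OPT}.
$$

These quantities are deterministic.

**Performance Guarantee for Any MAB Oracle.** Let $\tilde R^t(a)=\langle\tilde r^t,p^t_a\rangle$. The oracle's relaxed regret, as defined by CMSW, and its regret in periods with a promotion are

$$
\mathrm{Reg}_\epsilon=\mathbb E\sum_t\Big(\max_a\tilde R^t(a)-\eta\tilde R^t(a^t)\Big),\qquad
\mathrm{Reg}^{\mathrm{pr}}=\mathbb E\sum_{t\text{ with a promotion}}\Big(\max_a\tilde R^t(a)-\tilde R^t(a^t)\Big).
$$

**Theorem 1.** *For every MAB oracle, Algorithm 1 satisfies*

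$$
\mathbb E[\mathsf{ALG}]\ge\alpha(b_{\min},\epsilon)\Big(\Big(1+\frac{\kappa\pi}{72d}\Big)\mathsf{OPT}-\big[\mathrm{Reg}_\epsilon+2d\,\mathrm{Reg}^{\mathrm{pr}}\big]_+\Big).
$$

*When $\pi=0$, the positive part can be omitted.*

To compare with (1), sum the geometric series:

$$
\alpha(b,\epsilon)=\frac1{b+\eta}\sum_{k=0}^{b-1}(1+\eta/b)^{-k}\ \ge\ \frac1{b+\eta}\sum_{k=0}^{b-1}e^{-\eta k/b}=f(b,\epsilon).
$$

The inequality is strict for $b\ge2$.

**Performance Guarantee for Estimation Oracles.** Let $G$ be the set of ordinary periods. We charge the oracle for overestimating the actions played, for underestimating the benchmark's actions, and for probes:

$$
\begin{aligned}
\mathsf{Over}&=\mathbb E\sum_{t\in G}\sum_ir_i^t\big[\hat p^t_{a^t,i}-\eta p^t_{a^t,i}\big]_+,\\
\mathsf{Under}&=\mathbb E\sum_{t\in G}\sum_{a,i}s_{a,t}c_ir_i\big[p^t_{a,i}-\hat p^t_{a,i}\big]_+,\\
\mathsf{Probe}&=\mathbb E\sum_{t\notin G}\langle\bar r,w^t\rangle .
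\end{aligned}
$$

**Theorem 2.** *For every estimation oracle, Algorithm 2 satisfies*

$$
\mathbb E[\mathsf{ALG}]\ge\alpha(b_{\min},\epsilon)\Big(\Big(1+\frac{\kappa}{144d}\Big)\mathsf{OPT}-1.1\,(\mathsf{Over}+\mathsf{Under}+\mathsf{Probe})\Big).
$$

*Both Theorems 1 and 2 remain true if $\alpha(b_{\min},\epsilon)$ is replaced by $(1-e^{-\eta})/\eta$ and $n$ is subtracted from the right-hand side.*

For example, with $\epsilon=0$, known probabilities and large capacities, Algorithm 2 has ratio at least $1-1/e+1/(400d)$.

**How the Surplus Absorbs Regret.** Let $\epsilon=0$. For $A>0$ we have $\sqrt{\Gamma\,\mathsf{OPT}}\le\mathsf{OPT}/A+A\Gamma/4$. Hence, if the three errors in Theorem 2 total at most $\sqrt{\Gamma\,\mathsf{OPT}}+\Gamma$, the loss relative to $(1-1/e)\mathsf{OPT}$ is $O(d\Gamma+n)$. Likewise, if $\mathrm{Reg}_0\le\sqrt{\Gamma\,\mathsf{OPT}}+\Gamma$, Theorem 1 with $\pi=1/(4m)$ gives a loss of $O(d^3m\Gamma+n)$.

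For standard UCB oracles, $\Gamma$ is polylogarithmic in $T$. The next section removes this dependence.

## 5. An Oracle with Bounded Loss

### 5.1. The Oracle and Its Guarantee

A *parameter* is an unknown probability. Applications 1 and 2 each have $nK$ parameters. In the general model we treat every $p_{x,a,i}$ with $i\in D(x)$ as a separate parameter. Playing an action gives one Bernoulli sample of each parameter in its mean vector.

Let $\beta=1/(20000d)$, and let $L=\Theta(\log2d)$ be the least power of two with $L\ge8\log(1/\beta)$. For $S\in\mathcal S=\{L,2L,4L,\dots\}$ put

$$
\ell_S=\Big[\log\frac1{\beta^2S}\Big]_+,\qquad g_S=2\sqrt{\ell_S/S}\le1 .
$$

Consider a parameter that has been sampled $M$ times, and let $H_S$ be the index of its $S$-th successful sample. The parameter is *young* if it has had fewer than $L$ successes, and *mature* otherwise. Its estimate is

$$
u=\begin{cases}4L/(M+1)&\text{if it is young},\\ (1+g_S)\,S/H_S&\text{if its number of successes is in }[S,2S),\ S\in\mathcal S.\end{cases}
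$$

Entries known to be zero are estimated by zero.

The oracle probes when some $a\in\mathcal N^t$ has a young parameter, in a coordinate $i$, whose estimate satisfies

$$
r_i^t\,u\ge(\beta/d)\,\hat R^t_* . \tag{3}
$$

It plays one such action, and we attribute the probe to one such parameter of that action.

**Theorem 3.** *With this oracle and $\epsilon=0$, Algorithm 2 satisfies*

$$
\mathbb E[\mathsf{ALG}]\ge\Big(1-\frac1e+\frac1{800d}\Big)\mathsf{OPT}-O(\mathcal E),
$$

*where $\mathcal E=n+|\mathcal X||\mathcal A|^2d^3\log2d$ in the general model. In Applications 1 and 2,*

$$
\mathcal E=\min\Big\{ndK,\ \sqrt{nK\,\mathsf{OPT}\log2d}\Big\}+nK\log(2d)\,\min\Big\{n,\ \log\Big(2+\frac T{nK}\Big)\Big\}.
$$

Two features of the proof remove the horizon. Underestimates are weighted by the fixed solution $s$, so no union bound over periods is needed. Probes are charged at the final discounted rewards, so their charges take few distinct values.

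**Corollary 1.** *In Applications 1 and 2, $(1-1/e)\mathsf{OPT}-\mathbb E[\mathsf{ALG}]\le O(n^2K\log2d)$ for all horizons and capacities. The left-hand side is negative once $\mathsf{OPT}\ge Cn^2dK\log2d$, for an absolute constant $C$.*

### 5.2. Tightness for Application 1

**Theorem 4.** *Let $d\ge2$ divide $n$, and let $b\ge K\ge2$. For every online algorithm there is an instance of Application 1 with unit rewards, capacities $b$, $T=2nb$ and $\mathsf{OPT}=nb$, on which*

$$
\mathbb E[\mathsf{ALG}]\le\Big(1-\frac1e+\frac2d\Big)\mathsf{OPT}-\frac{\sqrt{nK\,\mathsf{OPT}}}{1408}.
$$

Let $\mathsf{Loss}(n,d,K,\bar T)$ be the minimax value of $(1-1/e)\mathsf{OPT}-\mathbb E[\mathsf{ALG}]$ over instances of Application 1 with $T\le\bar T$.

**Corollary 2.** *Let $K\ge2$. If $nd^2K\le\bar T\le nd^2K\cdot2^{d/\log2d}$, then $\mathsf{Loss}(n,d,K,\bar T)=\Theta(ndK)$. With no restriction on the degree or the horizon,*

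$$
\Omega(n^2K)\le\mathsf{Loss}(n,n,K,\infty)\le O(n^2K\log2n).
$$

Theorem 4 of CMSW states a loss of $\Omega(\sqrt{K\,\mathsf{OPT}})$ for all $b\ge K\ge3$, but the last step of its proof assumes $b\le n$. Corollary 1 shows that some restriction of this kind is necessary.

## 6. Conclusion

With finitely many resources, inventory balancing can be made strictly better than $1-1/e$, and the surplus covers all but a bounded amount of learning.

Our constants are not optimized, and we make no empirical claim. Two gaps remain: the best coefficient of $1/d$ in the general model, and the factor $\log 2n$ in Corollary 2 for unbounded horizons.

## Appendix A. Proofs for Section 4

Let $\mathcal F_t$ contain everything determined before the random choices of period $t$. For Algorithm 2 this includes the estimates and the decision to probe. Put

$$
z^t=\mathbb E[y^t\mid\mathcal F_t],\qquad \mathsf A=\sum_i\frac{r_i\,\mathbb E[N_i^T]}{\alpha(b_i,\epsilon)}.
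$$

The factor $\alpha(b,\epsilon)$ increases in $b$, from $1/(1+\eta)\ge1/3$ to $\alpha_\infty=(1-e^{-\eta})/\eta\le1-1/e$. The inequality $\log(1+v)\ge2v/(2+v)$ for $v\ge 0$ gives

$$(1+\eta/b)^{-b}\le e^{-\eta}(1+\eta/b)^{\eta/2}\le e^{-\eta}\big(1+\eta^2/(2b)\big),$$

so $\alpha_\infty-\alpha(b,\epsilon)\le1/(2eb)$. Since $r_iN_i^T\le b_i$, we obtain

$$
\mathbb E[\mathsf{ALG}]\ge\alpha(b_{\min},\epsilon)\,\mathsf A\qquad\text{and}\qquad\mathbb E[\mathsf{ALG}]\ge\alpha_\infty\mathsf A-n. \tag{4}
$$

It therefore suffices to bound $\mathsf A$ from below.

### A.1. A Refined Primal-Dual Inequality

The usual analysis values the benchmark's consumption at $r^t$ and discards the difference $r^t-\bar r$. The next lemma keeps this difference. It yields a bonus whenever the algorithm consumes the same resources as the benchmark.

For $\theta\in[0,1/2]$ set $\gamma=\lambda\theta/2$ and

$$
\Phi^t(z,w)=(1+\gamma)\langle r^t,w\rangle-\langle r^t,z\rangle-\lambda\langle r^t,z\wedge\theta w\rangle .
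$$

This function is convex in $w$. Its slope in $w_i$ lies in $[0,(1+\gamma)r_i^t]$, and its slope in $z_i$ lies in $[-(1+\lambda)r_i^t,0]$.

**Lemma 1.** *For any algorithm and any set $G$ of periods with $\{t\in G\}\in\mathcal F_t$ for all $t$,*

$$
\mathsf A\ge\Big(1+\frac\gamma6\Big)\mathsf{OPT}-(1+\gamma)\,\mathsf{Probe}-\Big[\mathbb E\sum_{t\in G}\Phi^t(\eta z^t,w^t)\Big]_+ .
$$

*When $\theta=0$, the positive part can be omitted.*

*Proof.* For $0\le k<b$, direct substitution gives

$$
b\big(\psi_b(k+1)-\psi_b(k)\big)+\eta\big(1-\psi_b(k)\big)=\frac1{\alpha(b,\epsilon)},\qquad b\big(\psi_b(k+1)-\psi_b(k)\big)\ge\eta\kappa. \tag{5}
$$

Multiply the identity by $r_i$ and sum it over all units consumed. A depleted resource has $r_i^t=0$, so taking expectations gives

$$
\mathsf A=\mathbb E\Big[\sum_ib_i(r_i-\bar r_i)+\sum_t\langle r^t,\eta z^t\rangle\Big]. \tag{6}
$$

Define the nonnegative, $\mathcal F_t$-measurable weights

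$$\omega_i^t=b_i-W_i+\sum_{t'\in G,\ t'\le t}w_i^{t'}.$$

Exchanging the order of summation,

$$\sum_t(r_i^t-r_i^{t+1})\omega_i^t=(b_i-W_i)(r_i-\bar r_i)+\sum_{t\in G}w_i^t(r_i^t-\bar r_i).$$

This rearranges to

$$
b_i(r_i-\bar r_i)=r_iW_i-\sum_{t\in G}r_i^tw_i^t-\sum_{t\notin G}\bar r_iw_i^t+\sum_t(r_i^t-r_i^{t+1})\,\omega_i^t. \tag{7}
$$

Every term of the last sum is nonnegative. By (5), $\mathbb E[r_i^t-r_i^{t+1}\mid\mathcal F_t]\ge\kappa r_i^t\eta z_i^t/b_i$. Using $v\ge\frac16-[\frac16-v]_+$ with $v=\omega_i^t/b_i$, we get

$$
\mathbb E\big[(r_i^t-r_i^{t+1})\omega_i^t\mid\mathcal F_t\big]\ge\lambda r_i^t\,(\eta z_i^t\wedge\theta w_i^t)-\kappa\theta r_iw_i^t\Big[\frac16-\frac{\omega_i^t}{b_i}\Big]_+ .
$$

A right-endpoint sum of a nonincreasing function is at most its integral. Hence

$$
\sum_{t\in G}w_i^t\Big[\frac16-\frac{\omega_i^t}{b_i}\Big]_+\le\int_{b_i-W_i}^\infty\Big[\frac16-\frac v{b_i}\Big]_+dv=\frac{b_i}2\Big[\frac{W_i}{b_i}-\frac56\Big]_+^2\le\frac{b_i}2\Big(\frac{W_i}{6b_i}\Big)^2\le\frac{W_i}{72}.
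$$

Substitute these bounds and (7) into (6), and note that $\kappa\theta/72=\gamma/6$:

$$
\mathsf A\ge\Big(1-\frac\gamma6\Big)\mathsf{OPT}-\mathsf{Probe}+\gamma\,\mathbb E\sum_{t\in G}\langle r^t,w^t\rangle-\mathbb E\sum_{t\in G}\Phi^t(\eta z^t,w^t). \tag{8}
$$

This proves the statement for $\theta=0$.

By convexity $\psi_b(k)\le k/b$, so $b_i(r_i-\bar r_i)\le r_iN_i^T$. Dropping the last sum in (7) then gives

$$\mathbb E\sum_{t\in G}\langle r^t,w^t\rangle\ge\mathsf{OPT}-\mathbb E[\mathsf{ALG}]-\mathsf{Probe}.$$

If $\mathbb E[\mathsf{ALG}]\le\frac23\mathsf{OPT}$, substituting this into (8) proves the lemma. Otherwise $\mathsf A\ge\mathbb E[\mathsf{ALG}]/(1-1/e)\ge1.05\,\mathsf{OPT}\ge(1+\gamma/6)\mathsf{OPT}$, and the lemma holds again. ∎

### A.2. Proof of Theorem 1

Take $G=[T]$. Here $\gamma=\pi\delta$ and $\lambda/\delta=2d$. Fix $t$, condition on $\mathcal F_t$, and drop the index $t$ where no confusion arises. Write $R(a)=\langle r^t,p_a\rangle$ and $R_*=\max_aR(a)$.

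Let $\xi$ be the conditional mean of the period's term in $\mathrm{Reg}_\epsilon$. Let $\xi_i\ge0$ be the conditional mean of $\max_a\tilde R(a)-\tilde R(a^t)$ given that $i$ is promoted.

A promotion occurs with probability at most $\pi$, and $(1-\delta)r^t\le\tilde r^t\le r^t$. Therefore

$$
\langle r^t,\eta z\rangle\ge(1-\gamma)R_*-\xi. \tag{9}
$$

Fix an action $a$ and let $\Delta=R_*-R(a)$. When $i$ is promoted, $\tilde R(a)=(1-\delta)R(a)+\delta r_i^tp_{a,i}$. Let $z_i'$ be the conditional mean of $y_i^t$ given this promotion. Then

$$
(1-\delta)R_*+\delta r_i^tz_i'\ge(1-\delta)R(a)+\delta r_i^tp_{a,i}-\xi_i .
$$

Since $\eta z_i\ge\theta z_i'$, it follows that

$$r_i^t(\eta z_i\wedge\theta p_{a,i})\ge\theta\big(r_i^tp_{a,i}-(\Delta+\xi_i)/\delta\big).$$

Sum over the at most $m$ resources in the support of $p_a$:

$$
\lambda\langle r^t,\eta z\wedge\theta p_a\rangle\ge2\gamma R(a)-2\pi m\Delta-2d\sum_{i\in D(x^t)}\theta\xi_i. \tag{10}
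$$

By (9) and (10),

$$
\Phi(\eta z,p_a)\le-(1-\gamma-2\pi m)\Delta+\xi+2d\sum_i\theta\xi_i\le\xi+2d\sum_i\theta\xi_i .
$$

We have $w^t\le\sum_as_{a,t}p_a$, so monotonicity and convexity give the same bound for $\Phi(\eta z,w^t)$. Summing over $t$ and taking expectations gives $\mathbb E\sum_t\Phi^t(\eta z^t,w^t)\le\mathrm{Reg}_\epsilon+2d\,\mathrm{Reg}^{\mathrm{pr}}$. Lemma 1 and (4) finish the proof, since $\gamma/6=\kappa\pi/(72d)$. ∎

### A.3. Proof of Theorem 2

Here $\lambda\theta=\delta=2\gamma$. Fix an ordinary period, and let $\hat z=\mathbb E[\hat p_{a^t}\mid\mathcal F_t]$. The algorithm always plays in $\mathcal N^t$, and it plays a maximizer with probability at least $1/2$. Thus $\langle r^t,\hat z\rangle\ge(1-\gamma)\hat R_*$.

We claim that $\Phi(\hat z,\hat p_a)\le0$ for every action $a$.

- If $a\in\mathcal N^t$, Step 3 ensures that $\hat z\ge\theta\hat p_a$. Hence $\Phi(\hat z,\hat p_a)\le(1+\gamma)\hat R(a)-(1-\gamma)\hat R_*-2\gamma\hat R(a)\le0$.
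- If $a\notin\mathcal N^t$, then $(1+\gamma)\hat R(a)\le(1+\gamma)(1-2\gamma)\hat R_*\le(1-\gamma)\hat R_*$, which gives the claim.

Convexity and the slope bounds on $\Phi$ now give

$$
\Phi(\eta z,w^t)\le(1+\lambda)\sum_ir_i^t[\hat z_i-\eta z_i]_++(1+\gamma)\sum_{a,i}s_{a,t}r_i^t[c_ip_{a,i}-\hat p_{a,i}]_+ .
$$

Apply Jensen's inequality to the first sum. In the second, use $r_i^t\le r_i$ and $[c_ip-\hat p]_+\le c_i[p-\hat p]_+$. This yields

$$\mathbb E\sum_{t\in G}\Phi^t(\eta z^t,w^t)\le(1+\lambda)\mathsf{Over}+(1+\gamma)\mathsf{Under}.$$

Lemma 1 and (4) finish the proof, since $\gamma\le\lambda<0.1$ and $\gamma/6=\kappa/(144d)$. The last sentence of the theorem follows from the second inequality in (4). ∎

## Appendix B. Concentration of the Estimates

Fix a parameter with value $q$, and regard its samples as an infinite i.i.d. sequence drawn in advance. Let $\zeta=\sup[1-u/q]_+$, where the supremum is over all its successive estimates. Set $\zeta=0$ if $q=0$.

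**Lemma 2.**

*(a) $\mathbb E[\zeta]\le22\beta$.*

*(b) For $\nu\in[\beta,1]$, the expected sum of $[u-(1+\nu)q]_+$ over the samples taken while the parameter is mature is $O(\nu^{-1}\log(e\nu/\beta))$.*

*Proof.* Both parts are trivial if $q=0$. Otherwise let $Y_S=qH_S/S$. The variable $H_S$ is a sum of $S$ independent copies of $H_1$. For $\tau<1$,

$$\mathbb E[e^{\tau qH_1}]=\frac{q}{e^{-\tau q}-1+q}\le\frac1{1-\tau}.$$

Markov's inequality with $\tau=1-1/v$ gives the standard bounds (Janson 2018)

$$
\Pr(Y_S\ge v)\le(ve^{1-v})^S\quad(v\ge1),\qquad\Pr(Y_S\le v)\le(ve^{1-v})^S\quad(0<v\le1). \tag{11}
$$

(a) While the parameter is young, $M+1\le H_L$. An underestimate in this phase therefore requires $Y_L>4$, which has probability at most $e^{-L}\le\beta$.

In phase $S$ we have $[1-u/q]_+\le[Y_S-1-g_S]_+$. The function $\varphi(v)=v-\log(1+v)$ is convex and vanishes at 0, so it is superadditive on $[0,\infty)$. It also satisfies $\varphi(v)\ge\min\{v,v^2\}/4$. Using $g_S\le1$ and $S\ge16$,

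$$
\mathbb E[Y_S-1-g_S]_+\le\int_0^\infty e^{-S\varphi(g_S+v)}dv\le e^{-\ell_S}\int_0^\infty\big(e^{-Sv^2/4}+e^{-Sv/4}\big)dv\le3\min\{S^{-1/2},\beta^2S^{1/2}\}.
$$

The sum over $S\in\mathcal S$ is at most $6\beta/(1-2^{-1/2})<21\beta$. This proves (a).

(b) Let $X_S=1/Y_S$. At most $H_{2S}-H_S$ samples are taken in phase $S$. This number has mean $S/q$ and is independent of the estimate $u=q(1+g_S)X_S$. Since $g_S\le1$, the expectation in (b) is at most

$$
\sum_{S\in\mathcal S}S\,\mathbb E[(1+g_S)X_S-1-\nu]_+\le2\sum_{S\in\mathcal S}S\,\mathbb E\Big[X_S-1-\frac\nu4\Big]_++\sum_{S\in\mathcal S}S\Big[g_S-\frac\nu2\Big]_+ . \tag{12}
$$

For $v>1$, (11) gives $\Pr(X_S\ge v)\le h^S$ with $h=e^{1-1/v}/v\le e/v$. Also $-\log h\ge(1-1/v)^2/2$, so $1-h\ge(1-1/v)^2/3$. Because $Sh^S\le2\sum_{S/2<k\le S}h^k$,

$$\sum_{S\in\mathcal S}Sh^S\le\frac{2h^2}{1-h}\le\frac{6e^2}{(v-1)^2}.$$

Integrating over $v\ge1+\nu/4$ bounds the first term on the right of (12) by $48e^2/\nu$.

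For the second term let $\Lambda=2\log(e\nu/\beta)$, so that $\ell_S\le\Lambda+[\log(1/(\nu^2S))]_+$. The summands with $S\ge16\Lambda/\nu^2$ vanish. As $S$ runs over powers of two, the others total at most

$$
\sum_{S<16\Lambda/\nu^2}2\sqrt{S\Lambda}+\sum_{S\le\nu^{-2}}2\sqrt{S\log\frac1{\nu^2S}}=O(\Lambda/\nu).\qquad∎
$$

## Appendix C. Proof of Theorem 3

### C.1. Underestimates and Probes

Let $\zeta^t_{a,i}$ be the variable $\zeta$ of the parameter in entry $p^t_{a,i}$, or 0 if that entry is known to vanish. Define

$$
v_a^t=\sum_i\bar r_i\,p^t_{a,i}(1-\zeta^t_{a,i}),\qquad v^t=\max_{a:\,s_{a,t}>0}v_a^t .
$$

We have $\hat p^t_{a,i}\ge(1-\zeta^t_{a,i})p^t_{a,i}$ and $\bar r\le r^t$, so $v^t\le\hat R^t_*$.

Let $Z^t=\sum_{a,i}s_{a,t}c_ir_ip^t_{a,i}\zeta^t_{a,i}$. An ordinary period contributes at most $Z^t$ to $\mathsf{Under}$, and a probe contributes at most $Z^t+v^t$ to $\mathsf{Probe}$. The coefficients in $Z^t$ are deterministic, so Lemma 2(a) gives

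$$
\mathsf{Under}+\mathsf{Probe}\le22\beta\,\mathsf{OPT}+\mathbb E\sum_{t\notin G}v^t. \tag{13}
$$

We bound the last sum on each sample path, using two observations.

1. At the $k$-th probe attributed to a parameter, its estimate is at most $4L/k$.
2. If a sequence satisfies $0\le v_k\le C/k$ and takes at most $J$ distinct positive values, then $\sum_kv_k\le CJ$. Indeed, a value $v$ can occur only at indices $k\le C/v$.

### C.2. Applications 1 and 2

Each action involves at most one parameter. At the $k$-th probe attributed to a parameter, the action played lies in $\mathcal N^t$, so

$$v^t\le\hat R_*^t\le2\hat R^t(a^t)\le8L/k.$$

Over these probes $v^t$ takes at most $n$ distinct positive values. In Application 1 this holds because we may choose $s$ to use only one best advertisement of each advertiser. In Application 2 it holds because all these probes have the same context.

A parameter with $k_0$ probes therefore contributes at most $8L\min\{n,1+\log(1+k_0)\}$. There are $nK$ parameters and at most $T$ probes in all. By concavity,

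$$
\sum_{t\notin G}v^t\le8nKL\min\Big\{n,\ 1+\log\Big(1+\frac T{nK}\Big)\Big\}.
$$

A young parameter of an action in $\mathcal N^t$ always satisfies (3) in these applications. Hence ordinary periods sample only mature parameters. Now use $[u-q]_+\le\nu q+[u-(1+\nu)q]_+$ together with $\mathbb E\sum_t\langle r^t,z^t\rangle\le\mathbb E[\mathsf{ALG}]\le\mathsf{OPT}$. Lemma 2(b) gives

$$
\mathsf{Over}\le\nu\,\mathsf{OPT}+O\big(nK\nu^{-1}\log(e\nu/\beta)\big)\qquad\text{for all }\nu\in[\beta,1].
$$

Take the better of $\nu=\beta$ and $\nu=\min\{1,\beta+\sqrt{nKL/\mathsf{OPT}}\}$. This gives

$$\mathsf{Over}\le\beta\,\mathsf{OPT}+O\big(\min\{ndK,\sqrt{nKL\,\mathsf{OPT}}\}+nKL\big).$$

### C.3. The General Model

There are $P\le|\mathcal X||\mathcal A|d$ parameters. By (3), at the $k$-th probe attributed to a parameter we have $v^t\le4Ld/(\beta k)$. These probes share a context, so $v^t$ takes at most $|\mathcal A|$ values on them. Hence

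$$\sum_{t\notin G}v^t\le4LdP|\mathcal A|/\beta=O(\mathcal E).$$

In an ordinary period, (3) fails for each young parameter of the action played. These parameters therefore add at most $\beta\hat R^t_*\le2\beta\hat R^t(a^t)$ to the overestimate. Moreover $\mathbb E\sum_{t\in G}\hat R^t(a^t)\le\mathsf{OPT}+\mathsf{Over}$. Treating the mature parameters as in C.2 with $\nu=\beta$ gives

$$\mathsf{Over}\le3\beta\,\mathsf{OPT}+2\beta\,\mathsf{Over}+O(Pd).$$

The estimates are bounded, so $\mathsf{Over}$ is finite, and $\mathsf{Over}\le4\beta\,\mathsf{OPT}+O(Pd)$.

### C.4. Combining the Bounds

In every case, (13) and the bounds above give $\mathsf{Over}+\mathsf{Under}+\mathsf{Probe}\le26\beta\,\mathsf{OPT}+O(\mathcal E)$. For $\epsilon=0$ we have $\kappa/144>1/250$, while $1.1\cdot26\beta<1/(500d)$. The second form of Theorem 2 yields

$$\mathbb E[\mathsf{ALG}]\ge\Big(1-\frac1e\Big)\Big(1+\frac1{500d}\Big)\mathsf{OPT}-O(\mathcal E)-n.$$

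The theorem follows, since $(1-1/e)/500>1/800$ and $n=O(\mathcal E)$. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1. Proof of Theorem 4

**The instance.** Split the resources into $n/d$ blocks of size $d$, and give each block an independent, uniformly random ranking. The blocks are served one after another. A block receives $d$ consecutive groups of $2b$ customers, and group $j$ is compatible with the block's resources of rank at least $j$.

Each resource has an independent, uniformly random secret arm with success probability $1/2$. Its other arms have success probability $(1-\sigma)/2\ge1/4$, where

$$\sigma=\tfrac1{88}\sqrt{K/b}.$$

Assigning group $j$ to the secret arm of rank $j$ uses every capacity exactly in expectation. Thus $\mathsf{OPT}=nb$ for every realization, and it suffices to bound the average reward.

Let $k_0=\lfloor(d+1)/e\rfloor-1\ge0$, so that $d/e-2\le k_0\le d/e$. Call a resource *low* if its rank is at most $d-k_0$. Call a pull *live* if the resource is compatible and in stock. Let $\mathcal Q$ count the live pulls of low resources, and let $\mathcal Q^*$ count those that use the secret arm. Each other resource earns at most $b$, so

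$$
\mathbb E[\mathsf{ALG}]\le\frac{nk_0b}d+\Big(\frac12-\frac\sigma4\Big)\mathbb E[\mathcal Q]-\frac\sigma4\,\mathbb E[\mathcal Q-2\mathcal Q^*]. \tag{14}
$$

**Uncertainty about the arrivals.** Given the history at any customer of group $j$, the ranks of the $d-j+1$ compatible resources are still uniformly random. The pull is therefore a live pull of a low resource with probability at most $[d-j+1-k_0]_+/(d-j+1)$. Hence

$$
\mathbb E[\mathcal Q]\le\frac{2nb}d\sum_{l=k_0+1}^d\frac{l-k_0}l\le\frac{2nb}d\Big(d-k_0-k_0\log\frac{d+1}{k_0+1}\Big)\le\frac{2nb}d(d-2k_0). \tag{15}
$$

**Uncertainty about the arms.** We change measure for one resource at a time and stop at its depletion. This step is what gains the factor $\sqrt n$ over CMSW.

Fix a resource. Condition on all ranks, on the other secret arms, and on the algorithm's random seed. Let $P_k$ be the law of the history, stopped when this resource is depleted or the horizon ends, if its secret arm is $k$. Let $P_0$ be the corresponding law if all its arms have probability $(1-\sigma)/2$. Let $Q_k$ count its live pulls of arm $k$, and put $Q=\sum_kQ_k$.

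Under each law, $Q$ is stochastically dominated by the number of Bernoulli$(1/4)$ trials needed for $b$ successes. So $\mathbb E[Q]\le4b$ and $\mathbb E[Q^2]\le28b^2$. The chain rule gives $\mathrm{KL}(P_0\|P_k)\le\sigma^2\mathbb E_0[Q_k]$.

For any function $X$ of the stopped history, Cauchy–Schwarz and the bound $\sum(\sqrt{P_0}-\sqrt{P_k})^2\le\mathrm{KL}(P_0\|P_k)$ give

$$|\mathbb E_kX-\mathbb E_0X|\le\sqrt{2(\mathbb E_kX^2+\mathbb E_0X^2)\,\mathrm{KL}(P_0\|P_k)}.$$

Apply this to $X=Q-2Q_k$, for which $|X|\le Q$, and average over $k$ using Jensen's inequality:

$$
\frac1K\sum_k\mathbb E_k[Q-2Q_k]\ge\Big(1-\frac2K\Big)\mathbb E_0[Q]-11b\,\sigma\sqrt{4b/K}\ge-\frac b4 .
$$

Summing over the low resources and removing the conditioning gives $\mathbb E[\mathcal Q-2\mathcal Q^*]\ge-nb/4$.

Substitute this and (15) into (14). Since $1-2k_0/d\ge1-2/e>1/4$,

$$
\frac{\mathbb E[\mathsf{ALG}]}{nb}\le1-\frac{k_0}d-\frac\sigma2\Big(1-\frac{2k_0}d\Big)+\frac\sigma{16}\le1-\frac1e+\frac2d-\frac\sigma{16}.
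$$

Finally, $nb\sigma/16=\sqrt{nK\,\mathsf{OPT}}/1408$. ∎

### D.2. Proof of Corollary 2

The upper bounds follow from Theorem 3, because $\log(2d)\log(2+T/(nK))=O(d)$ in the stated range of horizons. It remains to give instances with $T\le nd^2K$ and loss $\Omega(ndK)$.

Suppose first that $d\ge5632$. Apply Theorem 4 to $n'=d\lfloor n/d\rfloor\ge n/2$ of the resources, with $b=\lfloor d^2K/5632^2\rfloor\ge K$. Then $2/d\le\sigma/32$, so the loss is at least $n'\sqrt{Kb}/2816=\Omega(ndK)$.

Now suppose that $d<5632$, and let $b=\lfloor K/2\rfloor$. Give each resource unit reward, capacity $b$, and $b$ customers compatible only with it. One uniformly random arm of each resource succeeds surely, and the others never succeed. Then $\mathsf{OPT}=nb$.

The $j$-th customer of a resource is served successfully with probability at most $j/K$. Hence $\mathbb E[\mathsf{ALG}]\le nb(b+1)/(2K)\le nb/2$, and the loss is at least $(1/2-1/e)nb=\Omega(ndK)$. ∎
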